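\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,natbib}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\At}{\mathit{At}(\Pi)}
\newcommand{\SM}[1]{\mathrm{SM}[#1]}
\newcommand{\CC}[1]{\mathrm{CC}[#1]}
\newcommand{\LM}[1]{\mathrm{LM}[#1]}
\newcommand{\kk}[1]{\mathit{k#1}}
\newcommand{\pk}[1]{\mathit{pk#1}}
\newcommand{\pkn}[1]{\mathit{pkn#1}}
\newcommand{\PK}{\mathit{pk}(\Pi)}

\title{A Direct Correctness Proof for Generate-and-Test\\
with Epistemic Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno and Lillo proved that a generator with epistemic propagation,
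combined with their basic tester, computes the worldviews of any finite
ground epistemic logic program in normal form under Gelfond's 1994
semantics.
We give a simpler, self-contained proof of this theorem, with the index
ranges in their definition of the generator corrected to their intended
meaning.
The propagation rules are valid when read in a single stable model, so the
stable model that witnesses that an atom is not known also shows that the
atom is not propagated.
The proof needs this observation and one computation of a reduct.
It uses no induction, no fixpoint operator and no intermediate generators,
and it does not invoke the Splitting Theorem.
\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP), a problem is described by a logic program
whose stable models are its solutions~\citep{gl88,gl91}.
Epistemic logic programs (ELPs) add an operator~$\K$ with which a rule can
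ask what holds in all stable models~\citep{g91,g94,ffg22}.
For instance, the well-known program
\begin{equation}
  a \leftarrow \neg\K b \qquad\qquad b \leftarrow \neg\K a
  \label{eq:example}
\end{equation}
derives each of its atoms unless the other one is known.
The solutions of an ELP are sets of stable models, called
\emph{worldviews}.
Program~\eqref{eq:example} has two, $\{\{a\}\}$ and~$\{\{b\}\}$.
Solvers such as \texttt{EP-ASP}~\citep{slkl17} and
\texttt{eclingo}~\citep{cfgrs20} find worldviews by
\emph{generate-and-test}: one ASP program guesses what is known, and a second
one checks the guess.
\citet{fl25} extended the generator with \emph{propagation rules}, which
reject some wrong guesses without a test and can make the number of
candidates exponentially smaller.
Their main theorem states that the resulting solver is correct.

Their proof, the only one we know of, proceeds in stages.%
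\footnote{Numbers of their statements refer to the arXiv version.}
It relates the tester to the subjective reduct (Proposition~1), proves a
correspondence for arbitrary generators and testers (Theorem~2), and verifies
two weaker generators in turn (Propositions~2 and~3).
It then adds the propagation rules by the Splitting Theorem~\citep{lt94} and
shows that they are sound by induction on the iterates of the immediate
consequence operator (Lemma~1).

We replace this development by two short lemmas:
(i)~one computation of a reduct describes the stable models of both the
generator and the tester; and
(ii)~each stable model of the subjective reduct yields an explicit model of
the propagation rules.
The theorem follows by applying~(ii) to a stable model that omits a given
atom.
As in the original, programs are finite, ground and in normal form, and the
semantics is that of~\citet{g94}.
Disjunction and double negation are allowed.
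The printed definition of the propagation rules has a slip in its indices
which, taken literally, makes the theorem false.
We use the intended rules, and explain the difference at the end of the paper.

The tools are classical.
The generator, the tester and the algorithm are those of~\citet{fl25}, whose
induction maintains a worldview-level version of the inclusion in~(ii).
Simplifying a program by a guess is also how \citet{cfgrs20} describe
worldviews, and~(i) is an elementary case of splitting that we prove directly.
The propagation rules resemble the operator of~\citet{f85}, written as
positive rules over ``certainly true'' and ``certainly false'' atoms in the
manner of~\citet{wdb13}.
Bounding a least model by exhibiting another model is a standard
device~\citep{vek76}, and so is the fact that stable models are
supported~\citep{ms92}.
Our contribution is the shorter route to the theorem.

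\section{Background}

An \emph{objective literal} is $\top$, $\bot$, or one of $a$, $\neg a$,
$\neg\neg a$ for an atom~$a$.
A \emph{subjective literal} is one of $\K a$, $\neg\K a$, $\neg\neg\K a$.
Allowing only atoms under~$\K$ is the \emph{normal form} of~\citet{fl25}, on
which their algorithm operates.
A \emph{program} is a finite set of rules
\[
  a_1 \vee \dots \vee a_l \leftarrow L_1,\dots,L_m \qquad (l,m \geq 0),
\]
where the $a_i$ are atoms and the $L_j$ are literals.
It is \emph{objective} if all its literals are.
A rule with $l=0$ is a \emph{constraint}, written with head~$\bot$.
The \emph{choice rule} $\{a\}$ abbreviates $a \leftarrow \neg\neg a$.
We write $\At$ for the set of atoms of a program~$\Pi$.

An \emph{interpretation} is a set of atoms, and it satisfies objective
literals and rules classically.
The \emph{reduct}~$R^I$ of an objective program~$R$ drops every rule with a
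negated literal that is false in~$I$, and deletes the negated literals from
the other rules.
Thus $I$ is a model of~$R^I$ iff it is a model of~$R$.
The set $\SM{R}$ of \emph{stable models} consists of the interpretations~$I$
that are minimal models of~$R^I$.
If $R$ has no negation and every head is a single atom, then the intersection
of all models of~$R$ is a model.
This is the \emph{least model} $\LM{R}$.

A set~$\W$ of interpretations satisfies $\K a$ and $\neg\neg\K a$ if $a$
belongs to every member of~$\W$, and it satisfies $\neg\K a$ otherwise.
The \emph{subjective reduct}~$\Pi^\W$ has $\top$ in place of the subjective
literals that $\W$ satisfies and $\bot$ in place of the others.

\begin{definition}[\citealp{g94}]
A \emph{worldview} of~$\Pi$ is a non-empty set $\W$ with
$\W = \SM{\Pi^\W}$.
\end{definition}

\section{Worldviews by Generate-and-Testing}

Fix a program~$\Pi$.
The set $K(\Pi)$ contains a fresh atom $\kk{a}$ for each $\K a$ occurring
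in~$\Pi$.
For a literal~$L$, a rule~$r$ and the program~$\Pi$, we obtain $k(L)$, $k(r)$
and $k(\Pi)$ by writing $\kk{a}$ for each~$\K a$.
For an interpretation~$M$ and a set~$\W$ of interpretations, let
\[
  k(M) = M \cap K(\Pi), \qquad
  k(\W) = \{\kk{a} \in K(\Pi) \mid \W \models \K a\}.
\]

\begin{definition}[Generator Program; \citealp{fl25}]
An objective program~$G$ is a \emph{generator program} for~$\Pi$ if
\begin{enumerate}
\item each worldview~$\W$ of~$\Pi$ has some $M \in \SM{G}$ with
  $k(M) = k(\W)$ and $M \cap \At \in \W$; and
\item $M \cap \At \in \SM{\Pi^\W}$ whenever $M \in \SM{G}$ and $\W$ is a set
  of interpretations with $k(\W) = k(M)$.
\end{enumerate}
\end{definition}

The tester $T_0(\Pi)$ consists of $k(\Pi)$ and the choice rules $\{\kk{a}\}$
for $\kk{a} \in K(\Pi)$.
We call a set $S \subseteq K(\Pi)$ a \emph{guess}.
Assuming~$S$ means fixing the value of every atom in~$K(\Pi)$.
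That is, $\SM{T_0(\Pi);S}$ is the set of stable models of $T_0(\Pi)$ extended
by the constraints $\bot \leftarrow \neg\kk{a}$ for $\kk{a} \in S$ and
$\bot \leftarrow \kk{a}$ for $\kk{a} \in K(\Pi) \setminus S$.
The intersection of these stable models is $\CC{T_0(\Pi);S}$.

\begin{algo}[\citealp{fl25}]\label{alg}
Given a generator~$G$ and a number $n \geq 1$, start with
$\Omega = \emptyset$ and run through the stable models~$M$ of~$G$.
If $S = k(M)$ passes the test
\begin{equation}
  S = \{\kk{a} \in K(\Pi) \mid a \in \CC{T_0(\Pi);S}\},
  \label{eq:test}
\end{equation}
then add $\{N \cap \At \mid N \in \SM{T_0(\Pi);S}\}$ to~$\Omega$.
Return~$\Omega$ once it has $n$ elements or the stable models of~$G$ are
exhausted.
\end{algo}

A \emph{guess literal} is one of $\kk{a}$, $\neg\kk{a}$, $\neg\neg\kk{a}$
with $\kk{a} \in K(\Pi)$.
For an objective program~$R$ and a guess~$S$, let $R_S$ be the result of
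replacing each guess literal in a body by its truth value in~$S$.
We abbreviate $k(\Pi)_S$ to~$\Pi_S$.
Since $\W$ satisfies a subjective literal~$L$ iff $k(\W)$ satisfies~$k(L)$,
every set~$\W$ of interpretations has
\begin{equation}
  \Pi^\W = \Pi_{k(\W)}.
  \label{eq:reduct}
\end{equation}

Let $P$ be a set of atoms disjoint from $\At \cup K(\Pi)$.
An \emph{auxiliary rule} has one atom of~$P$ as its head, and only atoms
of~$P$, guess literals and truth constants in its body.
If $D$ is a set of such rules, then $D_S$ has no negation and therefore has a
least model.
The next lemma will serve for both the generator and the tester.
It is proved, as is Lemma~\ref{lem:model}, in the last section.

\begin{lemma}\label{lem:shape}
Let $D$ be a set of auxiliary rules and $C$ a set of objective constraints.
The stable models of $T_0(\Pi) \cup D \cup C$ are exactly the sets
\[
  I \cup S \cup \LM{D_S}, \qquad S \subseteq K(\Pi),\quad I \in \SM{\Pi_S},
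\]
that satisfy~$C$.
\end{lemma}

\section{Generator with Epistemic Propagation}

\begin{example}
For program~\eqref{eq:example}, the guess $S=\emptyset$ turns both rules into
facts, so it fails the test.
A generator can detect this with the rule $\pk{a} \leftarrow \neg\kk{b}$,
which records that $a$ is forced by the guess, and the constraint
$\bot \leftarrow \pk{a}, \neg\kk{a}$, which requires a forced atom to be
guessed as known.
\end{example}

In general, let $P$ consist of fresh atoms $\pk{a}$ and $\pkn{a}$ for each
$a \in \At$, and $\pkn{r}$ for each rule $r \in \Pi$.
Translate literals by
\[
  p(a) = p(\neg\neg a) = \pk{a}, \qquad p(\neg a) = \pkn{a},
\]
and by $p(L) = k(L)$ when $L$ is subjective or a truth constant.
The \emph{complement}~$\overline{L}$ is $\neg\alpha$ if $L$ is $\alpha$
or~$\neg\neg\alpha$, and it is $\alpha$ if $L$ is~$\neg\alpha$; here $\alpha$
has the form $a$ or~$\K a$.
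The constants $\top$ and $\bot$ are complements of each other.
The \emph{propagation rules} are the auxiliary rules
\begin{align}
  \pk{a} &\leftarrow p(L_1),\dots,p(L_m)
    && \text{for each rule } a \leftarrow L_1,\dots,L_m \text{ of } \Pi,
    \tag{P1}\label{P1}\\
  \pkn{r} &\leftarrow p(\overline{L})
    && \text{for each } r \in \Pi \text{ and each } L \text{ in its body},
    \tag{P2}\label{P2}\\
  \pkn{a} &\leftarrow \pkn{r}_1,\dots,\pkn{r}_t
    && \text{for each } a \in \At,
    \tag{P3}\label{P3}
\end{align}
where $r_1,\dots,r_t$ are all the rules of~$\Pi$ with $a$ in the head.
We let $\PK$ be any set of propagation rules.
This covers the program of~\citet{fl25}, who write \eqref{P1}
and~\eqref{P2} only for bodies without truth constants and without objective
literals~$\neg\neg a$.
The program $G_1(\Pi)$ consists of $T_0(\Pi)$, $\PK$ and the
\emph{consistency constraints}
\begin{equation}
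  \bot \leftarrow \kk{a}, \neg a
  \qquad\qquad
  \bot \leftarrow \pk{a}, \neg\kk{a}
  \qquad\qquad (\kk{a} \in K(\Pi)).
  \label{eq:constraints}
\end{equation}

The atoms of~$P$ were designed to speak about a whole worldview.
We read them instead in a single interpretation~$I$, under a guess~$S$:
\[
  V(I,S) = \{\pk{a} \mid a \in I\}
  \cup \{\pkn{a} \mid a \in \At \setminus I\}
  \cup \{\pkn{r} \mid I \cup S \text{ falsifies the body of } k(r)\}.
\]
On this reading, \eqref{P1} says that $I$ satisfies a rule, \eqref{P2} says
that a body with a false literal is false, and \eqref{P3} says that an
unsupported atom is false.

\begin{lemma}\label{lem:model}
If $S$ is a guess and $I \in \SM{\Pi_S}$, then $V(I,S)$ is a model
of~$\PK_S$.
Hence $\LM{\PK_S} \subseteq V(I,S)$.
\end{lemma}

\begin{mtheorem}
For every finite ground program~$\Pi$ in normal form, $G_1(\Pi)$ is a
generator program for~$\Pi$.
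With this generator and the tester~$T_0(\Pi)$, Algorithm~\ref{alg} returns
$n$ worldviews of~$\Pi$, or all of them if there are fewer than~$n$.
\end{mtheorem}

\begin{proof}
Lemma~\ref{lem:shape} applies to~$G_1(\Pi)$, with $D = \PK$ and with
\eqref{eq:constraints} as~$C$.

\smallskip\noindent\emph{Condition 1.}
Let $\W$ be a worldview and $S = k(\W)$, so that $\W = \SM{\Pi_S}$
by~\eqref{eq:reduct}.
Choose $I \in \W$ and put $M = I \cup S \cup \LM{\PK_S}$.
Then $k(M) = k(\W)$ and $M \cap \At = I \in \W$.
By Lemma~\ref{lem:shape}, it remains to check~\eqref{eq:constraints} for each
$\kk{a} \in K(\Pi)$.
If $\kk{a} \in S$, then $a \in I$, and both constraints hold.
If $\kk{a} \notin S$, then some $J \in \W$ omits~$a$.
Lemma~\ref{lem:model}, applied to~$J$, gives $\pk{a} \notin M$, and again both
constraints hold.

\smallskip\noindent\emph{Condition 2.}
If $M \in \SM{G_1(\Pi)}$ and $k(\W) = k(M)$, then Lemma~\ref{lem:shape}
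and~\eqref{eq:reduct} give
$M \cap \At \in \SM{\Pi_{k(M)}} = \SM{\Pi^\W}$.

\smallskip\noindent\emph{The algorithm.}
Lemma~\ref{lem:shape}, with $D = \emptyset$ and the assumption constraints
as~$C$, gives
\[
  \SM{T_0(\Pi);S} = \{I \cup S \mid I \in \SM{\Pi_S}\}.
\]
So, on a candidate~$M$ with $S = k(M)$, the algorithm adds
$\W = \SM{\Pi_S}$ to~$\Omega$ exactly when $k(\W) = S$.
In that case $\W = \SM{\Pi^\W}$ by~\eqref{eq:reduct}, and $\W$ is non-empty by
Condition~2, so it is a worldview.
Conversely, for every worldview~$\W$, Condition~1 supplies a candidate with
guess $S = k(\W)$, and $\SM{\Pi_S} = \W$ by~\eqref{eq:reduct}.
Thus $\W$ is added unless the algorithm has already stopped with
$n$~worldviews.
\end{proof}

The lemmas also justify the shortcut with which \citet{fl25} skip some tests.
Suppose that a stable model~$M$ of~$G_1(\Pi)$, with $S = k(M)$, contains
$\pk{a}$ for each $\kk{a} \in S$ and $\pkn{a}$ for each
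$\kk{a} \in K(\Pi) \setminus S$.
By Lemma~\ref{lem:shape}, $\SM{\Pi_S}$ is non-empty and
$M \cap P = \LM{\PK_S}$.
By Lemma~\ref{lem:model}, every $J \in \SM{\Pi_S}$ contains $a$ in the first
case and omits it in the second.
Hence \eqref{eq:test} holds.

\section{Conclusions}

The correctness of generate-and-test with epistemic propagation follows from
a description of the stable models for a fixed guess, together with the
validity of the propagation rules in each stable model separately.
We have not reproved the other results of~\citet{fl25}, such as the
translation into normal form or the correspondence for arbitrary generators
and testers, because the main theorem does not need them.
Our argument also gives a criterion for extending the generator: any auxiliary
rule may be added if it holds in $V(I,S) \cup S$ for all guesses~$S$ and all
$I \in \SM{\Pi_S}$.
An example is the backward rule $\pkn{a} \leftarrow \pkn{b}$ for a rule
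$b \leftarrow a$ of~$\Pi$.

\section{Proof of Results}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $Q = T_0(\Pi) \cup D \cup C$.
Stable models contain only atoms that occur in heads, so consider
$M = I \cup S \cup X$ with $I \subseteq \At$, $S \subseteq K(\Pi)$ and
$X \subseteq P$.
Both sides of the claim require $M$ to satisfy~$C$, so assume that it does.
Then every subset of~$M$ satisfies~$C^M$, whose bodies have no negation.

The choice rules reduce to the facts~$S$.
Hence a model of~$Q^M$ contained in~$M$ has the form $N = I' \cup S \cup X'$
with $I' \subseteq I$ and $X' \subseteq X$.
For any such set~$N$, a guess literal takes its value in~$S$, whether it is
evaluated in~$M$ by the reduct or in~$N$ afterwards.
Therefore
\[
  N \models Q^M
  \quad\text{iff}\quad
  I' \models (\Pi_S)^I \ \text{ and } \ X' \models D_S .
\]
The two conditions are independent.
So $M$ is a minimal model of~$Q^M$ iff $I$ is a minimal model of~$(\Pi_S)^I$
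and $X$ is a minimal model of~$D_S$, that is, iff $I \in \SM{\Pi_S}$ and
$X = \LM{D_S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Write $V = V(I,S)$, and call a literal~$L$ \emph{true} if
$I \cup S \models k(L)$.
By construction, $V \cup S \models p(L)$ iff $L$ is true.
We check that $V \cup S$ satisfies the head of each propagation rule whose
body it satisfies.

For~\eqref{P1}, all of $L_1,\dots,L_m$ are true.
As $I$ is a model of~$\Pi_S$, we get $a \in I$, so $\pk{a} \in V$.

For~\eqref{P2}, the literal $L$ is not true, so $\pkn{r} \in V$.

For~\eqref{P3}, no rule with $a$ in the head has a true body.
Take a rule of~$(\Pi_S)^I$ whose body holds in $I \setminus \{a\}$.
It comes from a rule of~$\Pi$ with a true body, so its head meets~$I$ and does
not contain~$a$.
Thus $I \setminus \{a\}$ is a model of~$(\Pi_S)^I$.
Minimality of~$I$ gives $a \notin I$, so $\pkn{a} \in V$.
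\end{proof}

\paragraph{The printed index ranges.}
This remark only compares definitions and is not used above.
For a rule~$r$ with $l$ head atoms, the first being~$a_1$, and objective body
$a_2,\dots,a_k,\neg a_{k+1},\dots,\neg a_m$, the arXiv version of
\citet{fl25} prints $\pkn{r} \leftarrow \pkn{a}_j$ for $1 \leq j \leq k$ and
$\pkn{r} \leftarrow \pk{a}_j$ for $l+1 \leq j \leq m$.
Rule~\eqref{P2} uses the ranges $2 \leq j \leq k$ and $k+1 \leq j \leq m$,
which match their explanation of~$\pkn{r}$ and the invariant in their proof.

The extra rule for $j=1$ is harmless.
An atom $\pkn{a}_1$ enters the least model only through~\eqref{P3}, whose body
already contains~$\pkn{r}$.
So the least model is unchanged, and by Lemma~\ref{lem:shape} so are the
stable models.
The second range does need the correction.
The program
\[
  b \leftarrow \qquad\quad a \leftarrow b \qquad\quad
  c \leftarrow \neg a \qquad\quad d \leftarrow \K c
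\]
has the worldview $\{\{a,b\}\}$.
The printed range would give $\pkn{r} \leftarrow \pk{b}$ for its second
rule~$r$, and hence derive $\pkn{a}$ and~$\pk{c}$.
The constraints~\eqref{eq:constraints} would then require $\kk{c}$ and~$c$,
leaving the generator with no stable model.

\end{document}
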